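# Query complexity of kernel density matrices for quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods compare quantum states by their fidelities or, for mixed states, by their superfidelities. For $M$ training states of dimension $d$, the matrix of these numbers divided by $M$ is itself a density matrix. We ask how many black-box calls to the device preparing the training states are needed, in the worst case, to generate one copy of it. With access to the device and its inverse, the answer is $\Theta(\sqrt{\min(M,d)})$ for pure and mixed states alike, at any fixed trace-distance error below $1/4$. For pure states we treat every continuous kernel of the inner product that is positive definite in all dimensions. Holomorphic kernels cost $O(1)$ queries, and all others have the square-root cost at small enough fixed error. If the conjugate and transpose of the device are also available, and it uses an environment of dimension $N$, the superfidelity kernel costs $\Theta(\min(d,N)^{1/3})$ queries at fixed error, provided $M\ge\min(d,N)$. For smaller $M$ we place the cost between $M^{1/3}$ and $M^{1/2}$.

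## I. Introduction

A recurring idea in quantum machine learning is to treat a positive semidefinite data matrix as a quantum state. Copies of that state let one simulate the evolution it generates and sample its leading eigenvectors and eigenvalues. This idea underlies quantum principal component analysis and the quantum support vector machine [1,2].

When the data are quantum states, the usual kernel is the fidelity [3,4]. In their work on quantum anomaly detection, Liu and Rebentrost [3] extended it to mixed states through the superfidelity [5], and observed that the normalised kernel matrix $\mathcal K$ is a density matrix. For mixed states they left open how to generate it efficiently. For pure states they worked instead with an entrywise product of two normalised Gram matrices. That product equals $\mathcal K/M$, so it does not supply copies of $\mathcal K$ either.

In this paper we ask what one copy of $\mathcal K$ costs, and how the cost depends on the ways in which the data-preparing device can be run. We know of no earlier lower bound for this task. Optimal query bounds are known for evaluating a trained kernel model, where the output is a number [6]. The closest work to ours concerns complex conjugation. It is expensive to simulate [7,8], it is a natural additional type of query [9], and it reduces the cost of testing whether a state is real from $\Omega(d^{1/4})$ queries to two [10]. The lower-bound method of Ref. [10] does not apply once conjugate queries are granted. The cost of removing unwanted registers has been studied for classical oracles under the name of index erasure [11].

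We show that with forward and inverse queries the cost is $\Theta(\sqrt{\min(M,d)})$ at any fixed error below $1/4$. For pure states the obstacle is conjugation. An algorithm making few queries is nearly holomorphic in the data, while a non-constant kernel that ignores global phases cannot be holomorphic. Conjugate queries remove this obstacle, but an environment of dimension $N$ creates a second one. At any fixed error below $1$, and for $M\ge\min(d,N)$, the cost then becomes $\Theta(\min(d,N)^{1/3})$. In neither black-box model can the mixed-state kernel be generated with polylogarithmic resources.

Our algorithms use singular value transformation [12] and the polar decomposition [13]. The cube-root algorithms combine the stored table of quantum collision finding [14] with an operator familiar from port-based teleportation [15]. The lower bounds are in the spirit of the recording method [16], with spaces of polynomials on spheres in place of databases. Dependence on conjugate variables also plays a role in the oracle separations of Ref. [17].

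Section II describes the problem and the subroutines. We treat pure states in Section III and mixed states in Section IV, and discuss what remains open in Section V. Technical derivations are in the appendices.

## II. Kernel density matrices in the query model

### A. Set-up

Unitaries $U_1,\dots,U_M$ act on a system $S=\mathbb C^d$, with $d\ge2$, and an environment $E=\mathbb C^N$. They prepare the training states
$$
|\Psi_i\rangle=U_i|0\rangle,\qquad \rho_i=\operatorname{tr}_E|\Psi_i\rangle\langle\Psi_i|.
$$
The pure-state setting is $N=1$, where we write $|\psi_i\rangle=U_i|0\rangle$. The kernel density matrix is $\mathcal K=K/M$, where
$$
K_{ij}=\operatorname{tr}(\rho_i\rho_j)+\sqrt{1-\operatorname{tr}\rho_i^2}\,\sqrt{1-\operatorname{tr}\rho_j^2}. \tag{1}
$$
For pure states, $K_{ij}=|\langle\psi_i|\psi_j\rangle|^2$.

A forward query applies $U_C=\sum_i|i\rangle\langle i|\otimes U_i$. The index register has one extra value on which nothing happens, so queries can be controlled. All input-independent operations are free. For every input, an algorithm must output a state $\sigma$ with $\frac12\|\sigma-\mathcal K\|_1\le\epsilon$. We denote the least worst-case number of queries by

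- $Q_1$, if only $U_C$ is available;
- $Q_2$, if $U_C$ and $U_C^\dagger$ are available;
- $Q_4$, if the conjugate $\bar U_C$ and transpose $U_C^T$ are available as well.

Implied constants depend only on $\epsilon$ and the kernel function. An asymptotic lower bound is asserted once the minimum appearing in it exceeds such a constant.

For lower bounds we defer measurements and choose the input at random. The final vector is then a function $\Phi=\sum_i|i\rangle\Phi_i$ of the input, with the output register displayed. For vector-valued functions of the input we write $\|F\|^2=\mathbb E\langle F|F\rangle$.

### B. Forward queries

Without the inverse, a constant fraction of the training set must be queried:
$$
Q_1\ge(\tfrac12-\epsilon)M-1. \tag{2}
$$
This follows by phase averaging, as in Ref. [18]. Let $U_i=\omega_iX^{x_i}$, where $X$ exchanges the system states $|0\rangle$ and $|1\rangle$, and the phases $\omega_i$ and bits $x_i$ are independent and uniform. The vector $|\xi\rangle=M^{-1/2}\sum_i(-1)^{x_i}|i\rangle$ satisfies $\langle\xi|\mathcal K|\xi\rangle\ge1/2$.

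After $T$ queries, $\Phi$ is a polynomial of degree at most $T$ in the $\omega_i$. The coefficient $F$ of a monomial depends only on the at most $T$ bits whose phases occur in that monomial. Averaging over the other bits and applying Cauchy–Schwarz gives $\|\langle\xi|F\|^2\le(T+1)\|F\|^2/M$. Distinct monomials are orthogonal, so $\mathbb E\langle\xi|\sigma|\xi\rangle\le(T+1)/M$. This proves Eq. (2). From now on inverse queries are allowed.

### C. Subroutines

A circuit *encodes* a contraction $B$ if $B$ is its block between two input-independent subspaces. Running it on $\tau$ and testing for the output subspace produces $B\tau B^\dagger$ with a success flag. Input-independent contractions are encoded without queries. Products and convex combinations of encoded operators can be encoded.

We say that $B$ can be *applied at cost $q$* if, for every $\eta>0$, a circuit with $O_\eta(q)$ queries encodes $\kappa\tilde B$, where $\|\tilde B-B\|\le\eta$ and $\kappa>0$ depends only on $\eta$. A positive operator $\tau$ of trace at most one can be *generated at cost $q$* if such a circuit has unnormalised output $\kappa\tilde\tau$ on success, with $\|\tilde\tau-\tau\|_1\le\eta$.

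Since $\kappa$ can be lowered at will, generated operators can be added by choosing between circuits at random. A density matrix generated at cost $q$ can be prepared to any fixed error with $O(q)$ queries, by repeating a constant number of times.

We use three consequences of standard methods, derived in Appendix A.

**(S1)** If $0\le B\le1$ is encoded with $q$ queries, any fixed continuous real function of $B$ can be applied at cost $q$. For a polynomial, a constant multiple is encoded exactly.

**(S2)** If $\|B\|\le1$ and $\lambda B$ is encoded with $q$ queries, for a known $0<\lambda\le1$, then $B$ can be applied at cost $q/\lambda$.

**(S3)** Suppose $A$ is encoded with $q$ queries, $\operatorname{tr}A^\dagger A\le1$, and $\|A\|_1\le s$ for a known $s\ge1$. If $A^\dagger A$ can be generated at cost $q$, then $AA^\dagger$ can be generated at cost $qs$.

We write $|A\rangle\!\rangle=\sum_{a,b}A_{ab}|a\rangle|b\rangle$ and $|\Omega\rangle=\sum_a|a\rangle|a\rangle$, both unnormalised.

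## III. Pure state kernels

Let $N=1$ and consider kernel functions
$$
f(z)=\sum_{p,q\ge0}a_{pq}z^p\bar z^q,\qquad a_{pq}\ge0,\qquad\sum_{p,q}a_{pq}=1. \tag{3}
$$
These are exactly the continuous functions of the inner product with $f(1)=1$ that are positive definite in every dimension [19]. Define
$$
\mathcal K_f=\frac1M\sum_{i,j}f(\langle\psi_j|\psi_i\rangle)\,|i\rangle\langle j|,\qquad
\beta=\sum_{p,q}q\,2^{-p-q}a_{pq}.
$$
Then $0\le\beta\le1/2$, and $\beta=0$ precisely when $f$ is holomorphic.

**Result 1.** *Fix $f$ of the form (3), and allow queries to $U_C$ and $U_C^\dagger$. If $\beta=0$, then $O(1)$ queries prepare $\mathcal K_f$ to any fixed error $\epsilon>0$. If $\beta>0$, the query complexity is $\Theta(\sqrt{\min(M,d)})$ for every fixed $0<\epsilon<\beta$.*

A kernel that ignores global phases has $a_{pq}=0$ for $p\ne q$. Every non-constant kernel of this kind is therefore expensive. The fidelity kernel has $\beta=1/4$.

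Even the order of the inner product matters. The state with entries $\langle\psi_j|\psi_i\rangle/M$ takes one query. Its transpose has $\beta=1/2$ and the full square-root cost.

### A. Algorithms using $\sqrt d$ or $\sqrt M$ queries

The state $\mathcal K_f$ is a mixture of the states belonging to the monomials in Eq. (3). At fixed error only finitely many are needed, so we fix $p$ and $q$. The required state is the index marginal of
$$
\frac1{\sqrt M}\sum_i|i\rangle|\psi_i\rangle^{\otimes p}|\bar\psi_i\rangle^{\otimes q}. \tag{4}
$$
For $q=0$ this takes $p$ queries, which proves the first claim.

Since $(\langle\psi_i|\otimes1)|\Omega\rangle=|\bar\psi_i\rangle$, one inverse query encodes the map $|i\rangle\mapsto d^{-1/2}|i\rangle|\bar\psi_i\rangle$. By (S2), the state (4) can be generated at cost $\sqrt d$.

Alternatively, $q$ inverse queries encode
$$
A=\frac1{\sqrt M}\sum_i|i\rangle\langle\psi_i|^{\otimes q},\qquad\|A\|_1\le\sqrt M.
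$$
We generate $A^\dagger A$ by preparing $q$ copies of a random training state. By (S3), we can generate $AA^\dagger$ at cost $\sqrt M$. Its entries are $\langle\psi_i|\psi_j\rangle^q/M$. Making $p$ forward queries into fresh registers and discarding them multiplies these entries by $\langle\psi_j|\psi_i\rangle^p$, as required.

### B. Matching lower bound

Let $1\le n\le d-1$. Choose independent uniform complex unit vectors $u_1,\dots,u_M$ in the span of $|1\rangle,\dots,|n\rangle$, and set
$$
U_i=1-2|w_i\rangle\langle w_i|,\qquad|w_i\rangle=\sin\tfrac\pi8\,|0\rangle-\cos\tfrac\pi8\,|u_i\rangle. \tag{5}
$$
Then $U_i=U_i^\dagger$ and $|\psi_i\rangle=(|0\rangle+|u_i\rangle)/\sqrt2$. With $G_{ij}=\langle u_i|u_j\rangle$,
$$
f(\langle\psi_j|\psi_i\rangle)=\sum_{p,q}a_{pq}2^{-p-q}(1+\bar G_{ij})^p(1+G_{ij})^q.
$$
Every entrywise product of copies of $G$ and $\bar G$ is positive semidefinite. Expanding and keeping only the term $G_{ij}$ gives
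$$
\mathcal K_f\ge\beta G/M. \tag{6}
$$

Let $\mathcal P_t$ be the space of vector-valued polynomials of total degree at most $t$ in the coordinates of the $u_i$, with no conjugates. Appendix B proves the following two statements.

**Lemma 1.** *After $T$ queries to the oracle (5), the vector $\Phi$ is within distance $2T/\sqrt n$ of $\mathcal P_T$.*

**Lemma 2.** *If $F\in\mathcal P_T$ and $G$ acts on the output register, then $\mathbb E\langle F|G|F\rangle\le(1+T/n)\|F\|^2$.*

Put $\gamma=(\beta-\epsilon)/2$, and let $\Pi$ project onto the eigenvalues of $G$ that are at least $\gamma M/n$. The matrix $G$ has trace $M$ and rank at most $n$, so $\operatorname{tr}(\Pi G)\ge(1-\gamma)M$. By Eq. (6), a correct algorithm has
$$
\operatorname{tr}(\Pi\sigma)\ge\beta(1-\gamma)-\epsilon\ge\gamma.
$$
On the other hand, $\Pi\le nG/(\gamma M)$. Applying the lemmas to the orthogonal projection of $\Phi$ onto $\mathcal P_T$ gives
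$$
\sqrt\gamma\le\|\Pi\Phi\|\le\frac{2T}{\sqrt n}+\sqrt{\frac{n+T}{\gamma M}}.
$$
Take $n=\min(d-1,\lfloor\gamma^2M/8\rfloor)$. If $T\le n$, the last term is at most $\sqrt\gamma/2$, and hence $T\ge\sqrt{\gamma n}/4$. This bound also holds if $T>n$. Result 1 follows.

## IV. Mixed state kernels

We return to Eq. (1) and arbitrary $N$. Write
$$
\mathcal K=\tau+|v\rangle\langle v|,\qquad
\tau_{ij}=\frac{\operatorname{tr}(\rho_i\rho_j)}M,\qquad
v_i=\sqrt{\frac{1-\operatorname{tr}\rho_i^2}{M}}.
$$
Preparing two copies of $\Psi_i$, swapping their systems and undoing the preparations encodes $D=\sum_i\operatorname{tr}(\rho_i^2)|i\rangle\langle i|$. Applying $\sqrt{1-D}$ to the uniform superposition $|e\rangle=M^{-1/2}\sum_i|i\rangle$ generates $|v\rangle\langle v|$ at constant cost, by (S1). Our algorithms therefore only have to generate $\tau$.

### A. Inverse queries

**Result 2.** *For fixed $0<\epsilon<1/4$, and uniformly in $N\ge1$,*
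$$
Q_2=\Theta\big(\sqrt{\min(M,d)}\big).
$$

The lower bound is Result 1 for $f(z)=|z|^2$, with unitaries that act trivially on $E$.

For the upper bound, prepare $\Psi_i$, swap its system with an input register and undo the preparation. These two queries encode $R=\sum_i|i\rangle\langle i|\otimes\rho_i$ [12]. Starting the index in $|e\rangle$ then encodes
$$
A=\frac1{\sqrt M}\sum_i|i\rangle\otimes\rho_i,\qquad
A^\dagger A=\frac1M\sum_i\rho_i^2,\qquad
\operatorname{tr}_S AA^\dagger=\tau.
$$
We generate $A^\dagger A$ at constant cost by applying $\sqrt R$ to $|i\rangle\langle i|\otimes\rho_i$ for a random $i$ and discarding the index. The triangle inequality gives $\|A\|_1\le\sqrt M$. Also $\|A\|_1\le\sqrt d\,\|A\|_2\le\sqrt d$. Now (S3) proves Result 2.

### B. Conjugate and transpose queries

For $N=1$, one forward query and one conjugate query prepare $\mathcal K$ exactly, by Eq. (4). For $N>1$ the same queries leave two environment registers that carry information about $i$. Erasing them by a direct use of (S2) costs $\sqrt N$. One can do better.

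**Result 3.** *For fixed $0<\epsilon<1$,*
$$
Q_4=\Omega\big(\min(M,d,N)^{1/3}\big),\qquad
Q_4=O\big(\min(M^{1/2},d^{1/3},N^{1/3})\big).
$$
*In particular, $Q_4=\Theta(\min(d,N)^{1/3})$ whenever $M\ge\min(d,N)$.*

The $M^{1/2}$ bound follows from Result 2. For the other two upper bounds we apply the map
$$
|i\rangle\mapsto|i\rangle|\rho_i\rangle\!\rangle. \tag{7}
$$
Applying it to $|e\rangle$ and discarding the last register generates $\tau$. Every step below is controlled on $i$, which we omit.

Both algorithms first prepare a table $|\bar\Psi\rangle^{\otimes r}$ in slots $S_1E_1,\dots,S_rE_r$. Contributions from the $r$ slots add coherently, and the table need not be prepared again during amplification. We use the following elementary fact. The partial trace of a permutation of tensor factors, taken over one factor that it moves, is a permutation of the remaining factors.

#### 1. Algorithm using $N^{1/3}$ queries

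Let $W_b$ swap slots $b$ and $r$, with $W_r=1$. Add one more pair of registers $SE$ and define the input-independent operators
$$
L_b=\langle\Omega|_{EE_r}W_b,\qquad L=\sum_{b=1}^rL_b.
$$
The product $L_bL_c^\dagger=\operatorname{tr}_{E_r}(W_bW_c)$ equals $N$ times the identity for $b=c$, and is a permutation otherwise. Thus
$$
\|L\|^2\le r(N+r). \tag{8}
$$

Now let $B=r^{-1}L|\Psi\rangle_{SE}$, regarded as an operator on the whole table space. The operator $\langle\Omega|_{EE_r}|\Psi\rangle_{SE}$ is the coefficient matrix of $\Psi$, so it has norm at most one. Hence $\|B\|\le1$. By Eq. (8), one query encodes $\sqrt{r/(N+r)}\,B$. By (S2), we can apply $B$ at cost $\sqrt{1+N/r}$.

The table is invariant under every $W_b$, and $\sum_x\Psi_{ax}\bar\Psi_{bx}=\rho_{ab}$. Therefore
$$
B|\bar\Psi\rangle^{\otimes r}=|\rho\rangle\!\rangle_{SS_r}\,|\bar\Psi\rangle^{\otimes(r-1)}.
$$
Transpose queries erase the remaining slots. The total cost of the map (7) is $r+\sqrt{1+N/r}$, which is $O(N^{1/3})$ for $r=\lceil N^{1/3}\rceil$.

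#### 2. Algorithm using $d^{1/3}$ queries

Here we create a pair of systems instead of removing a pair of environments. Take new system registers $S,S'$, let $V_b$ swap $S'$ with $S_b$, and define
$$
C_b=V_b|\Omega\rangle_{SS'},\qquad C=\sum_{b=1}^rC_b.
$$
Since $C_b^\dagger C_c=\operatorname{tr}_{S'}(V_bV_c)$, the same argument gives $\|C\|^2\le r(d+r)$.

Fix an integer $\ell\ge1$ and let $P=1-(1-\rho)^\ell$ act on $S$. We have $0\le P\le1$ and $P\le\ell\rho$, so $\|P\|_2^2\le\ell$. As $PC_b=V_b|P\rangle\!\rangle_{SS'}$, the operator
$$
B=\frac{PC}{r\sqrt\ell}
$$
is a contraction. By (S1), $O_\ell(1)$ queries encode $\lambda B$ with a known $\lambda=\Omega_\ell(\sqrt{r/(d+r)})$. Thus, for fixed $\ell$, we can apply $B$ at cost $\sqrt{1+d/r}$.

Finally, project the table onto its initial state using $r$ transpose queries. The operator $\langle\bar\Psi|V_b|\bar\Psi\rangle$ acts as $\bar\rho$ on $S'$, so
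$$
\sqrt\ell\,\langle\bar\Psi|^{\otimes r}B|\bar\Psi\rangle^{\otimes r}
=(1\otimes\bar\rho)|P\rangle\!\rangle=|P\rho\rangle\!\rangle.
$$
This is close to $|\rho\rangle\!\rangle$ independently of the dimension, because
$$
\|\rho-P\rho\|_2^2\le\max_{0\le x\le1}x(1-x)^{2\ell}\le\frac1{2\ell}.
$$
Choosing $\ell$ according to the accuracy and $r=\lceil d^{1/3}\rceil$ applies the map (7) at cost $d^{1/3}$.

#### 3. Lower bound

Let $2\le n\le\min(M,d-1,N)$. Choose a uniformly random map $c:\{1,\dots,M\}\to\{1,\dots,n\}$, whose fibres we call clusters. Independently choose uniform real unit vectors $y_1,\dots,y_n$ in the span of $|1\rangle,\dots,|n\rangle$ in $S$, and uniform real unit vectors $g_1,\dots,g_M$ in an $n$-dimensional coordinate subspace of $E$. Set
$$
\psi_i=y_{c(i)},\qquad\Psi_i=\psi_i\otimes g_i,\qquad
U_i=1-(|0\rangle-|\Psi_i\rangle)(\langle0|-\langle\Psi_i|). \tag{9}
$$
Each $U_i$ is a real symmetric unitary, so all four types of query coincide.

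We also use the *independent ensemble*, in which all $\psi_i$ and $g_i$ are independent uniform real unit vectors. Its norm is denoted by $\|\cdot\|_0$. For a set $I$ of indices, let $\mathbf 1_I$ indicate that $c$ is injective on $I$. Appendices C and D prove the following.

**Lemma 3.** *For every $T$-query algorithm there are polynomials $F_I$ in the variables $(\psi_i,g_i)_{i\in I}$, with coefficients independent of $c$, such that $F_I$ has mean zero in each $g_i$ with $i\in I$, and on the inputs (9),*
$$
\sum_I\|F_I\|_0^2\le1,\qquad
\Big\|\Phi-\sum_I\mathbf 1_IF_I\Big\|\le8\sqrt{T^3/n}.
$$

Let $\Pi_c$ project onto the vectors in $\mathbb C^M$ that are constant on each cluster and orthogonal to $|e\rangle$. The columns of $K_{ij}=\langle\psi_i|\psi_j\rangle^2$ are constant on clusters, and $\mathbb EK_{ij}\le2/n$ for $i\ne j$. Hence
$$
\mathbb E\operatorname{tr}(\Pi_c\mathcal K)=1-\mathbb E\langle e|\mathcal K|e\rangle\ge1-3/n. \tag{10}
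$$

The average $\mathbb E\Pi_c$ commutes with all permutations, annihilates $|e\rangle$ and has trace at most $n-1$. Its norm is therefore at most $(n-1)/(M-1)\le n/M$.

For fixed $c$, the functions $\Pi_cF_I$ are orthogonal under averaging over the $g_i$. If $c$ is injective on $I$, the variables of $F_I$ are distributed as in the independent ensemble. Consequently
$$
\Big\|\Pi_c\sum_I\mathbf 1_IF_I\Big\|^2
=\mathbb E_c\sum_I\mathbf 1_I\|\Pi_cF_I\|_0^2
\le\sum_I\mathbb E_c\|\Pi_cF_I\|_0^2\le\frac nM. \tag{11}
$$

Put $\gamma=1-\epsilon$ and $n=\min(d-1,N,\lfloor\gamma M/16\rfloor)$, and suppose $n\ge4/\gamma$. For a correct algorithm, Eqs. (10) and (11) and Lemma 3 give
$$
\frac{\sqrt\gamma}2\le\sqrt{\gamma-3/n}\le\|\Pi_c\Phi\|\le\frac{\sqrt\gamma}4+8\sqrt{T^3/n}.
$$
Thus $T^3\ge\gamma n/1024$, which completes the proof of Result 3.

## V. Discussion

We have found two separate costs in turning a fidelity kernel into a state. Conjugating the data has a square-root cost. Removing the environment has a cube-root cost when conjugate queries are available and $M\ge\min(d,N)$. In all our hard instances the $\rho_i$ are pure. The lower bounds therefore hold for every mixed-state kernel that reduces to the fidelity on pure states, and replacing the superfidelity by another such kernel does not help.

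These bounds concern copies of $\mathcal K$, and they do not exclude fast anomaly detection by other means. For pure states, define
$$
V|j\rangle=\frac1{\sqrt M}\sum_i|i,j,\psi_i,\psi_j\rangle,\qquad
V'|i\rangle=\frac1{\sqrt M}\sum_j|i,j,\psi_j,\psi_i\rangle.
$$
Then $V'^\dagger V=\mathcal K$, so four forward and inverse queries encode $\mathcal K$ as an operator. This suffices for Hamiltonian simulation and regularised matrix inversion [12].

We have not determined $Q_4$ when $M$ is much smaller than both $d$ and $N$. There our bounds are $M^{1/3}$ and $M^{1/2}$. The exact order of $Q_1$ and the dependence on $\epsilon$ also remain open. Our lower bounds do not cover algorithms that exploit a circuit description of the device.

## Appendix A: Subroutines

A real polynomial in $B$, divided by the sum of the absolute values of its coefficients, is a convex combination of signed powers of $B$. Together with uniform polynomial approximation, this proves (S1).

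We use two published results.

1. If $\sum_as_a|l_a\rangle\langle r_a|$ is the singular value decomposition of an encoded operator, and $p$ is a real odd polynomial of degree $m$ with $|p|\le1$ on $[-1,1]$, then $m$ uses of the circuit and its inverse encode $\sum_ap(s_a)|l_a\rangle\langle r_a|$ [12, Corollary 18].
2. For $0<\delta,\eta<1/2$ there is such a polynomial of degree $O(\delta^{-1}\log(1/\eta))$ with $p\ge1-\eta$ on $[\delta,1]$ [12, Lemma 25].

For (S2), assume $\eta\le1/3$. If $\lambda\ge\eta$, no amplification is needed. Otherwise choose an odd $m$ with $\eta\le m\lambda\le3\eta$, so that $m\le1/\lambda$. The polynomial $p(x)=\sin(m\arcsin x)$ satisfies
$$
mx-(mx)^3/6\le p(x)\le mx\qquad(0\le mx\le1).
$$
It encodes $m\lambda\tilde B$ with $\|\tilde B-B\|\le(m\lambda)^2/6\le\eta$. In either case we can lower the weight to $\kappa=\eta$.

For (S3), take the second polynomial with $\delta=\eta/s$, and apply the transformed $A$ to the state $A^\dagger A$. The result differs from $AA^\dagger$ in trace norm by
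$$
\sum_as_a^2\big(1-p(s_a)^2\big)\le2\eta+\delta\|A\|_1\le3\eta.
$$
An error in the input state is not increased by this step.

## Appendix B: Holomorphic approximation

On the unit sphere of $\mathbb C^n$, the monomials $u^{\mathbf m}$ are orthogonal and
$$
\|u^{\mathbf m}\|^2=\frac{\mathbf m!\,(n-1)!}{(n-1+|\mathbf m|)!}.
$$
Let $Z_\alpha$ be multiplication by $u_\alpha$ on holomorphic polynomials. Its adjoint within that space annihilates constants. On homogeneous polynomials of degree $k\ge1$,
$$
Z_\alpha^\dagger=\frac{\partial_\alpha}{n+k-1},\qquad
\sum_\alpha Z_\alpha Z_\alpha^\dagger=\frac{k}{n+k-1}\le\frac kn. \tag{B1}
$$
Also $\sum_\alpha Z_\alpha^\dagger Z_\alpha=1$. These identities hold equally for vector-valued polynomials.

*Proof of Lemma 1.* Given holomorphic polynomials $F=(F_1,\dots,F_n)$, put
$$
h=\sum_\alpha Z_\alpha^\dagger F_\alpha,\qquad F'_\alpha=F_\alpha-u_\alpha h.
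$$
This subtracts the orthogonal projection onto the range of the isometry $h\mapsto uh$. Hence $\|F'\|\le\|F\|$, and each homogeneous part of $F'$ satisfies $\sum_\alpha\partial_\alpha F'_\alpha=0$. For a part of degree $k$, Eq. (B1) gives
$$
\Big\|\sum_\alpha\bar u_\alpha F'_\alpha\Big\|^2
=\sum_{\alpha,\mu}\langle u_\mu F'_\alpha,u_\alpha F'_\mu\rangle
=\frac1{n+k}\sum_{\alpha,\mu}\langle F'_\alpha,\partial_\mu(u_\alpha F'_\mu)\rangle
=\frac{\|F'\|^2}{n+k}.
$$
Contributions of different degrees are orthogonal, by invariance under the phase of $u$. Therefore
$$
\Big\|\sum_\alpha\bar u_\alpha F_\alpha-h\Big\|\le\frac{\|F\|}{\sqrt n}. \tag{B2}
$$

Consider a query applied to $F\in\mathcal P_t$, in the sector where the query index is $i$. Conjugate variables enter Eq. (5) only through $\langle u_i|F$. Replace this by $h$ using Eq. (B2), with the other variables as spectators. The result lies in $\mathcal P_{t+1}$, and the error is at most $2/\sqrt n$ times the norm of that sector.

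The sectors are orthogonal, so $U_CF$ is within $2\|F\|/\sqrt n$ of $\mathcal P_{t+1}$. Apply this to the projection of the current state onto $\mathcal P_t$, which has norm at most one. Queries preserve norms and input-independent gates preserve $\mathcal P_t$. The lemma follows by induction. ∎

*Proof of Lemma 2.* Write $F=\sum_i|i\rangle F_i$, and let $Z_{i\alpha}$ multiply by the $\alpha$th coordinate of $u_i$. For $i\ne j$, the operators $Z_{i\alpha}^\dagger$ and $Z_{j\alpha}$ commute. Thus
$$
\begin{aligned}
\mathbb E\langle F|G|F\rangle-\|F\|^2
&=\sum_{i\ne j}\sum_\alpha\langle Z_{i\alpha}F_i,Z_{j\alpha}F_j\rangle
=\sum_{i\ne j}\sum_\alpha\langle Z_{j\alpha}^\dagger F_i,Z_{i\alpha}^\dagger F_j\rangle\\
&\le\sum_{i,j,\alpha}\|Z_{j\alpha}^\dagger F_i\|^2\le\frac Tn\|F\|^2.
\end{aligned}
$$
The first inequality is Cauchy–Schwarz. The second uses Eq. (B1) and the bound on the total degree. ∎

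## Appendix C: Balanced degrees in the independent ensemble

All norms in this appendix refer to the independent ensemble. Let $X$ multiply a function on the real unit sphere by the position vector $x\in\mathbb R^n$. This is an isometry into vector-valued functions.

If $h$ is a homogeneous harmonic polynomial of degree $k\ge1$, then
$$
xh-\frac{|x|^2\nabla h}{n+2k-2}
$$
is harmonic of degree $k+1$. On the sphere we therefore have $X=X_++X_-$, where $X_\pm$ changes the harmonic degree by $\pm1$ and $X_-h=\nabla h/(n+2k-2)$. On constants, $X_-=0$. Orthogonality of the degrees shows that $X_+$ is a contraction. Together with Euler's identity it also gives
$$
\|X_-h\|_0^2=\langle Xh,X_-h\rangle=\frac{k}{n+2k-2}\|h\|_0^2\le\frac kn\|h\|_0^2.
$$

Fix an index $i$. Multiplication by $\Psi_i$ is $Y=X^{\psi_i}\otimes X^{g_i}$. Put $Y_+=X_+^{\psi_i}\otimes X_+^{g_i}$. The difference
$$
Y-Y_+=X_-^{\psi_i}\otimes X^{g_i}+X_+^{\psi_i}\otimes X_-^{g_i}
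$$
has norm at most $2\sqrt{T/n}$ on functions of degree at most $T$ in each of $\psi_i$ and $g_i$. Its adjoint raises these degrees by at most one. By duality, the adjoint obeys the same bound on functions of degree at most $T-1$ in each.

Let $\mathcal B_t$ be spanned by the vector-valued functions that, for each $j$, have the same harmonic degree $k_j$ in $\psi_j$ and in $g_j$, with $\sum_jk_j\le t$. We call these functions *balanced*. Set
$$
H=|0\rangle-Y,\qquad H_+=|0\rangle-Y_+,\qquad U_i^+=1-H_+H_+^\dagger.
$$
The query (9) is $U_i=1-HH^\dagger$. Both $H$ and $H_+$ have norm at most $\sqrt2$, since $Y$ and $Y_+$ take values orthogonal to $|0\rangle$. Thus $U_i^+$ is a contraction. It maps $\mathcal B_t$ into $\mathcal B_{t+1}$, because $Y_+$ raises both degrees by one and $Y_+^\dagger$ lowers both.

Finally,
$$
HH^\dagger-H_+H_+^\dagger=H(H-H_+)^\dagger+(H-H_+)H_+^\dagger.
$$
Since $4\sqrt2<6$, for $F\in\mathcal B_t$ with $t<T$ we obtain
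$$
\|(U_i-U_i^+)F\|_0\le6\sqrt{T/n}\,\|F\|_0. \tag{C1}
$$

## Appendix D: Passing to clustered training states

*Proof of Lemma 3.* For a polynomial $F$, let $F_I$ be its component whose harmonic degree in $g_j$ is nonzero exactly when $j\in I$. These components are orthogonal under averaging over the $g_j$, whatever the values of the $\psi_j$. If $F\in\mathcal B_T$, only sets with $|I|\le T$ occur, and $F_I$ depends only on $(\psi_j,g_j)_{j\in I}$.

Define
$$
JF=\sum_I\mathbf 1_IF_I,\qquad J_iF=\sum_I\mathbf 1_{I\cup\{i\}}F_I,
$$
with the right-hand sides evaluated at $\psi_j=y_{c(j)}$. Both maps commute with input-independent gates. They have three further properties.

(a) If every $F_I$ depends only on variables with indices in $I\cup\{i\}$, then $\|J_iF\|\le\|F\|_0$. Indeed, for each $c$ that is injective on this set, those variables are independent and uniform.

(b) If $F\in\mathcal B_T$, then $\|(J-J_i)F\|\le\sqrt{T/n}\,\|F\|_0$. The indicators differ only when $i\notin I$, the map $c$ is injective on $I$, and $c(i)\in c(I)$. This has probability at most $T/n$. For each such $c$, the norm of $F_I$ equals $\|F_I\|_0$.

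(c) $U_iJ_i=J_iU_i$. To see this, group $F=\sum_{I\not\ni i}(F_I+F_{I\cup\{i\}})$. The map $J_i$ multiplies each bracket by one indicator. The query $U_i$ preserves the grouping, since it involves no $g_j$ with $j\ne i$.

Let $F\in\mathcal B_t$ with $t<T$. By (c),
$$
U_iJF-JU_i^+F=U_i(J-J_i)F+J_i(U_i-U_i^+)F+(J_i-J)U_i^+F.
$$
Property (b) bounds the first and third terms. Property (a) applies to the middle term, because $U_i$ and $U_i^+$ act only on the variables of index $i$. With Eq. (C1), this gives
$$
\|U_iJF-JU_i^+F\|\le8\sqrt{T/n}\,\|F\|_0. \tag{D1}
$$
The same bound holds for a query in superposition, since different values of the query index are orthogonal.

Now run the algorithm in the independent ensemble with every $U_i$ replaced by $U_i^+$. After $t$ queries this gives a function in $\mathcal B_t$ of norm at most one. Call the final function $F$. The map $J$ fixes the constant initial vector, so summing Eq. (D1) over the queries yields $\|\Phi-JF\|\le8T\sqrt{T/n}$. The components $F_I$ have all the stated properties. ∎
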